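# THE WORST-CASE PRICE OF SEPARATE TESTING OF SIGNIFICANT VARIABLES OF LINEAR MODEL UNDER RANDOM DESIGN

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study static search for $s$ significant variables among $t$ in a linear model with binary carriers and arbitrary finitely supported IID noise. Here $s$ is fixed and known, and $t\to\infty$. Each row of the design is Bernoulli, with a parameter $\beta$ drawn from a mixture. We determine how many more experiments are needed, in the worst case, when the columns are examined one at a time rather than jointly. The factor is $\ln s+O(1)$.

One mixture, depending only on $s$, together with $s$ passes of maximization of empirical Shannon information, comes within the factor $\ln s+5$ of capacity for all coefficients and all noise laws. In a noisy false coin model, no mixture and no test scanning the columns in $t^{o(1)}$ passes with $t^{o(1)}$ memory does better than $\ln s-12$. As $s\to\infty$, every mixture that is asymptotically optimal in the worst case makes $\beta(1-\beta)$ log-uniform. For mixtures with a fixed number $m$ of atoms, the best worst-case factor is $s^{1/m+o(1)}$.

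## INTRODUCTION. FORMULATION OF MAIN RESULTS.

The Random Balance Method looks for the significant variables (SV's) by inspecting one scatter diagram per variable. Joint analysis of all $s$-subsets of variables needs fewer experiments, but far more computing. We ask how many experiments the first approach can waste, and how the design should be randomized to waste the fewest.

The observations are
$$z_i=\sum_{j=1}^s b_j\,x_i(\lambda_j)+e_i,\qquad i=1,\dots,N. \tag{1}$$
The coefficients $b_j$ are nonzero reals, and the errors $e_i$ are IID with finite support. The tuple $(\lambda_1,\dots,\lambda_s)$ of distinct indices from $[t]$ is uniformly distributed, and the set of these indices is to be found. We code the carriers by $0,1$; the coding by $\pm1$ gives the same class of models.

A *mixture* is a finitely supported distribution $\mu$ on $(0,1)$. Independently for each row, we draw and record $\beta_i\sim\mu$ and fill the row with independent Bernoulli$(\beta_i)$ entries. The mean error probability (MEP) includes averaging over this design. The *rate* is $(\ln t)/N$.

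Let $X_1,\dots,X_s$ be IID Bernoulli$(\beta)$. For $V\subseteq[s]$ and $j\in V$ put
$$Z_V=\sum_{j\in V}b_jX_j+e,\qquad F_V(\beta)=I(X(V)\wedge Z_V),\qquad I_{j,V}(\beta)=I(X_j\wedge Z_V).$$
Thus $Z_V$ is what remains of the output when the SV's outside $V$ are known. The maximal rate of static search with arbitrarily small MEP is
$$C=\sup_\mu\ \min_{V\neq\emptyset}\ \frac1{|V|}\int F_V\,d\mu \tag{2}$$
(Malyutov (1979), Malyutov and Mateev (1980)). Testing each variable once against the output gives the rate
$$R_1(\mu)=\min_j\int I_{j,[s]}\,d\mu .$$

Malyutov and Sadaka (1998) obtain these two rates without knowing the model, by maximizing empirical Shannon information (ESI). Their joint test $T_s$ takes about $t^s\ln t$ operations, and their separate test $T_1$ about $t\ln t$. They leave the choice of the randomization open, apart from two extreme cases where $\beta=1/2$ is optimal for joint analysis.

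The two rates have since been compared in particular models; see the survey Malyutov (2013). For Boolean group testing their ratio tends to $1/\ln2$. Laarhoven (2015) treats this and several other binary-output models, and Scarlett and Cevher (2018) allow $s$ to grow with $t$. For noiseless false coins ($b_j\equiv1$) at $\beta=1/2$, the rates are asymptotic to $(\ln s)/2s$ and $1/2s$, so a logarithmic loss can occur. We know of no earlier upper bound on the loss that covers all models (1).

For $T_1$ itself there is no such bound: $C/\sup_\mu R_1(\mu)$ is unbounded already for $s=2$ (Example 2.2). We therefore allow the inspection to be repeated. The iterated test $T_1^*$ makes $s$ passes. In each pass it selects the column of maximal ESI with the output, conditionally on the $\beta_i$ and on the columns already selected. It still takes $O(t\ln t)$ operations and uses neither the coefficients nor the noise law.

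Our lower bounds cover a much wider class. Call a test *separate* if it reads the columns one at a time, in $r$ passes, carrying at most $w$ bits from one column to the next, where $rw=t^{o(1)}$. It has free access to $z^N$, $\beta^N$, the model and a random seed, and its computing is unrestricted. The rate available to such tests is
$$C_{\rm sep}(\mu)=\min_{V\ne\emptyset}\ \max_{j\in V}\int I_{j,V}\,d\mu . \tag{3}$$

**Proposition.** *Fix a model (1), a mixture $\mu$ and $R>0$. Let $N=\lceil(\ln t)/R\rceil$ and $t\to\infty$.*

*i. If $R<C_{\rm sep}(\mu)$, the MEP of the separate test $T_1^*$ is exponentially small in $N$.*

*ii. If $R>C_{\rm sep}(\mu)$, the MEP of every separate test tends to $1$.*

So $C/C_{\rm sep}(\mu)$ is the factor by which separate testing increases the number of experiments. Our main result determines its worst case up to an additive constant.

**Theorem 1.** *i. For every $s$ there is an explicit mixture $\mu_s$ such that every model (1) with $s$ SV's satisfies*
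$$C\le(\ln s+5)\,C_{\rm sep}(\mu_s).$$

*ii. If $b_1=\dots=b_s=1$ and the noise is uniform on $\{1,\dots,150\}$, then every mixture $\mu$ satisfies*
$$C\ge(\ln s-12)\,C_{\rm sep}(\mu).$$

For equal coefficients $C_{\rm sep}=R_1$, so in that case part *i* also holds for the one-pass rate.

Apart from one extra atom, $\mu_s$ is a discretization of $d\beta/\beta$ on $[1/(7s),\,1-1/(7s)]$. This shape is forced. Let $\Gamma_s(\mu)$ be the supremum of $C/C_{\rm sep}(\mu)$ over all models (1) with $s$ SV's.

**Theorem 2.** *i. For every $s$,*
$$1+\frac12+\dots+\frac1s\ \le\ \inf_\mu\Gamma_s(\mu)\ \le\ \ln s+5 .$$

*ii. Suppose that mixtures $\nu_s$ satisfy $\Gamma_s(\nu_s)=(1+o(1))\ln s$ as $s\to\infty$. Then the law of $-\ln(4\beta(1-\beta))/\ln s$ under $\nu_s$ converges weakly to the uniform law on $[0,1]$.*

The last theorem shows what is lost by using few values of $\beta$, even if they are tuned to the model.

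**Theorem 3.** *i. For all $s,m\ge1$ there is a mixture $\mu$ with $m$ atoms and $\Gamma_s(\mu)\le3+m(7s)^{1/m}$.*

*ii. For every $s\ge2$ there is a model (1) with $s$ SV's in which, for all $m$, every mixture $\mu$ with at most $m$ atoms satisfies*
$$C\ge\frac{s^{1/m}}{18\ln s}\,C_{\rm sep}(\mu).$$

In this model every single $\beta$, including $1/2$, loses a factor of at least $s/(18\ln s)$. A mixture as good as $\mu_s$ needs at least $(1/2-o(1))\ln s/\ln\ln s$ atoms there.

**Remark.** Theorem 1 rests on the inequality
$$\beta F_V'(\beta)\le\sum_{j\in V}I_{j,V}(\beta).$$
It says that the joint information can grow with $\ln\beta$ only where the individual scatter diagrams are informative. Linearity cannot simply be dropped: there is a nonlinear model with $C>0$ and $C_{\rm sep}\equiv0$ (Example 2.3). Our lower bounds concern the random designs defined above, and we claim nothing about specially constructed matrices.

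Several ideas come from earlier work.

- Recovering joint information by integrating single-variable quantities is the idea of the area theorems; see Méasson, Montanari, Richardson and Urbanke (2009). There the parameter is the noise level, whereas here it belongs to the design.
- Geometrically spaced densities, and hard instances containing all dyadic sizes, are familiar from radio broadcasting; see Bar-Yehuda, Goldreich and Itai (1992) and Alon, Bar-Noy, Linial and Peleg (1991).
- In fingerprinting, the arcsine law plays the role that the log-uniform law plays here; see Huang and Moulin (2012).
- The Proposition uses standard tools. Part *i* is successive decoding combined with the method of types. Part *ii* is an information complexity argument in the manner of Bar-Yossef, Jayram, Kumar and Sivakumar (2004).

## NOTATIONS

Logarithms are natural, and their base is written $\mathrm e$.

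| Symbol | Meaning |
|---|---|
| SV, NSV | significant, nonsignificant variable |
| ESI | Shannon information of an empirical distribution |
| $H$, $I(\cdot\wedge\cdot)$, $\mathcal K(\cdot\Vert\cdot)$ | entropy, mutual information, Kullback–Leibler divergence |
| $h(\cdot)$, $d(\cdot\Vert\cdot)$ | entropy and divergence of Bernoulli laws |
| $x^N(\lambda)$ | column $\lambda$ of the design |
| $q$, $\alpha$, $y$ | $1-\beta$, $\ 1/(7s)$, $\ (1-2\beta)^2$ |
| $S_V(\beta)$ | $\sum_{j\in V}I_{j,V}(\beta)$ |
| $\psi(u)$ | $(1+u)\ln(1+u)-u$, for $u\ge-1$ |

## 1. PRELIMINARIES

**Entropy and divergence.** A shift does not change entropy. Hence
$$F_V=H(Z_V)-H(e),\qquad I_{j,V}=F_V-F_{V\setminus\{j\}}. \tag{4}$$
By data processing, $I_{j,V}$ does not increase when $V$ is enlarged. Since the inputs are independent, $S_V\le F_V$. We shall often write $\mathcal K(P\Vert Q)=\sum Q\,\psi(P/Q-1)$.

**Lemma 1.1.** *For $u\ge-1$,*
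$$\frac{u^2}{2(1+u/3)}\le\psi(u)\le u^2,\qquad \psi(u)\le\frac{u^2}2-\frac{u^3}6+\frac{u^4}3 .$$

**Proof.** The lower bound is the standard one behind Bernstein's inequality. The bound $\psi\le u^2$ follows from $\ln(1+u)\le u$. For $u\ge0$, the last bound is Taylor's formula with $\psi^{(4)}\le2$. For $u<0$, use $\psi(u)=\sum_{k\ge2}|u|^k/(k(k-1))$ and $\sum_{k\ge4}1/(k(k-1))=1/3$. ∎

**Dependence on the randomization parameter.** Fix $V\neq\emptyset$ and write $F=F_V$, $S=S_V$. Let $P_\beta$ be the law of $X(V)$, let $Q_\beta$ be the law of $Z_V$, and let $W_x$ be the law of $Z_V$ given $X(V)=x$. For $0<\beta<1$ put $D_x=\mathcal K(W_x\Vert Q_\beta)$. For every $\beta'$,
$$F(\beta')=\sum_xP_{\beta'}(x)D_x-\mathcal K(Q_{\beta'}\Vert Q_\beta)\le\sum_xP_{\beta'}(x)D_x . \tag{5}$$
Equality holds at $\beta'=\beta$, so
$$F'(\beta)=\sum_x\frac{\partial P_\beta(x)}{\partial\beta}\,D_x . \tag{6}$$

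**Lemma 1.2.** *For $0<\beta<1$ we have $\beta F'(\beta)\le S(\beta)$.*

**Proof.** Let $Q_{j,a}$ be the law of $Z_V$ given $X_j=a$. Then $\partial Q_\beta/\partial\beta=\sum_j(Q_{j,1}-Q_{j,0})$, and (4) gives
$$\begin{aligned}F'&=-\sum_j\sum_z\big(Q_{j,1}(z)-Q_{j,0}(z)\big)\ln Q_\beta(z)\\&=\sum_j\Big[H(Q_{j,1})+\mathcal K(Q_{j,1}\Vert Q_\beta)-H(Q_{j,0})-\mathcal K(Q_{j,0}\Vert Q_\beta)\Big].\end{aligned}$$
The law $Q_{j,1}$ is the shift of $Q_{j,0}$ by $b_j$, so the entropies cancel. Thus $F'\le\sum_j\mathcal K(Q_{j,1}\Vert Q_\beta)$. It remains to note that
$$I_{j,V}=\beta\,\mathcal K(Q_{j,1}\Vert Q_\beta)+q\,\mathcal K(Q_{j,0}\Vert Q_\beta)\ge\beta\,\mathcal K(Q_{j,1}\Vert Q_\beta).\qquad∎$$

The integral of $d\beta/\beta$ diverges at $0$. The next lemma lets us cut it off at $\alpha$, uniformly in the noise.

**Lemma 1.3.** *For $0<\beta\le\alpha$ we have $F(\beta)\le3\beta F'(\beta)\le3S(\beta)$. The maximum of $F$ over $[0,1]$ is attained in $[\alpha,1-\alpha]$.*

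**Proof.** Put
$$p=P_\beta(x\ne0)\le\tfrac17,\qquad\varrho=\frac p{1-p}\le\tfrac16,\qquad F_+=\sum_{x\ne0}P_\beta(x)D_x .$$
Let $\overline W$ be the law of $Z_V$ given $X(V)\neq0$. By convexity, $F_+\ge p\,\mathcal K(\overline W\Vert Q_\beta)$.

Write $\overline W/Q_\beta=1+u$. Then $W_0/Q_\beta=1-\varrho u$, so $u\le1/\varrho$. By Lemma 1.1,
$$\psi(-\varrho u)\le\varrho^2u^2\le2\varrho^2(1+u/3)\psi(u)\le\varrho\,(2\varrho+2/3)\psi(u)\le\varrho\,\psi(u).$$
Averaging over $Q_\beta$ gives $(1-p)D_0\le p\,\mathcal K(\overline W\Vert Q_\beta)\le F_+$. Therefore $F\le2F_+$.

If $x$ has $|x|$ ones, then $\beta q\,\partial P_\beta(x)/\partial\beta=(|x|-|V|\beta)P_\beta(x)$. So (6) yields
$$\beta qF'\ge F_+-|V|\beta F\ge\Big(\frac12-\frac17\Big)F\ge\frac F3 .$$
Together with Lemma 1.2, this proves the inequalities. It also shows that $F$ is nondecreasing on $[0,\alpha]$. Replacing each $X_j$ by $1-X_j$ gives another linear model, so $F$ is nonincreasing on $[1-\alpha,1]$. ∎

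We also need a version of Lemma 1.2 for long steps. Its proof uses the well-known submodularity of the entropy of independent sums; see Madiman (2008).

**Lemma 1.4.** *For $0<\beta\le\beta'<1$ we have $F(\beta')\le F(\beta)+(\beta'/\beta)S(\beta)$.*

**Proof.** Form $Z_V$ with parameter $\beta$. Let $X'_j$, $j\in V$, be new independent Bernoulli$(\beta')$ variables, and put $Y=\sum_{j\in V} b_jX_j'$. Then
$$F(\beta')\le H(Y+Z_V)-H(e)=F(\beta)+I(X'\wedge Y+Z_V).$$
By the chain rule and independence, and then by data processing, the last term is at most
$$\sum_jI(X_j'\wedge b_jX_j'+Z_V)\le\sum_jI(X_j'\wedge b_jX_j'+Z_{V\setminus\{j\}}).$$
The $j$-th term on the right is the information through the channel that defines $I_{j,V}(\beta)$, with input probability $\beta'$ in place of $\beta$. For a fixed channel, the information is concave in the input probability and vanishes at $0$. So this term is at most $(\beta'/\beta)I_{j,V}(\beta)$. ∎

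**Models modulo 2.** Our definitions and (4) also make sense when the coefficients and the noise take values in $\mathbb Z_2^\ell$. Such models are limits of real ones.

**Lemma 1.5.** *For every model over $\mathbb Z_2^\ell$ with nonzero coefficients and every $\eta>0$, there is a model (1) whose functions $F_V$ and $I_{j,V}$ all differ from the given ones by at most $\eta$, uniformly in $\beta$.*

**Proof.** Regard the coefficients and the noise as vectors in $\{0,1\}^\ell\subset\mathbb Z^\ell$. Let $Y_V$ be the resulting integer sum, and let $\overline Y_V$ be its residue modulo 2. Add to the noise an independent vector $\zeta$ uniform on $\{2,4,\dots,2L\}^\ell$.

The vector $Y_V+\zeta$ determines $\overline Y_V$. Given $\overline Y_V$, it takes at most $(L+s)^\ell$ values and has entropy at least $H(\zeta)$. Hence, for all $V$ including $\emptyset$,
$$0\le H(Y_V+\zeta)-H(\overline Y_V)-\ell\ln L\le\ell\ln(1+s/L).$$
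Take $L$ large and use (4). Finally, embed $\mathbb Z^\ell$ additively in $\mathbb R$ by means of $\ell$ rationally independent numbers. ∎

**The method of types.**

**Lemma 1.6.** *Fix sequences $\beta^N,u^N,z^N$ over finite alphabets, and let $x^N$ have independent Bernoulli$(\beta_i)$ entries. The probability that the ESI of $x^N$ and $z^N$ given $(\beta^N,u^N)$ is at least $c$ does not exceed $(N+1)^{c_0}\exp(-Nc)$. Here $c_0$ depends only on the alphabets.*

**Proof.** There are at most $(N+1)^{c_0}$ conditional types of $x^N$ given $(\beta^N,u^N,z^N)$. Each has probability at most $\exp(-N\mathcal K)$, where $\mathcal K$ is its conditional divergence from the Bernoulli$(\beta)$ law (Csiszár and Körner (1981)). By the chain rule, $\mathcal K$ equals the conditional ESI plus a nonnegative divergence. ∎

## 2. SEPARATE SEARCH

We begin with models in which the source of the logarithm is visible. Suppose that the parity of $k$ variables is observed through strong noise. If $\beta\ll1/k$, a given variable is rarely switched on. If $1/k\ll\beta\le1/2$, the other variables mask it. So each scale of $k$ requires its own scale of $\beta$.

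**Lemma 2.1.** *For every partition of $[s]$ into blocks and every $\eta>0$, there is a model (1) such that, for every mixture $\mu$ and every block size $k$,*
$$\frac{C_{\rm sep}(\mu)}{C}\le\eta+\int k(1-y)y^{k-1}\,d\mu .$$

**Proof.** Work first modulo 2. Give each block $U$ its own output coordinate $\sum_{j\in U}X_j+e_U$. The noise bits are independent, with $E(-1)^{e_U}=\sqrt{2|U|\theta}$ for a small $\theta>0$.

A bit $\xi$ with $E(-1)^\xi=u$ has entropy $\ln2-u^2/2+O(u^4)$. Hence, uniformly in $\beta$ and with $0^0=1$,
$$F_V(\beta)=\theta\sum_U|U|\big(1-y^{|U\cap V|}\big)+O(\theta^2).$$
By Lemma 1.5, the same formula holds in a real model.

At $\beta=1/2$ we have $y=0$, so $F_V\ge\theta|V|-O(\theta^2)$ for all $V$. Thus $C\ge\theta-O(\theta^2)$. If $U$ is a block of size $k$ and $j\in U$, then (4) gives
$$I_{j,U}=\theta k(1-y)y^{k-1}+O(\theta^2).$$
Take $V=U$ in (3) and let $\theta$ be small. ∎

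The next two examples show why we iterate the test and why we assume linearity.

**Example 2.2.** *For $s=2$, the ratio $C/\sup_\mu R_1(\mu)$ is unbounded.*

By Lemma 1.5 we may work modulo 2. Let the output be $(X_1+\xi_1,\,X_2+\xi_2)$ with $P(\xi_2=1)=\varepsilon$. If $\xi_2=1$ then $\xi_1=0$; otherwise $\xi_1$ is a fair bit. Then
$$F_{\{1\}}=\varepsilon h(\beta),\qquad F_{\{1,2\}}(1/2)\ge F_{\{2\}}(1/2)\ge\ln2-h(\varepsilon).$$
So $C\ge\varepsilon\ln2$ for small $\varepsilon$.

The second output coordinate $Y$ is independent of $X_1$. Given $Y$, the first coordinate is the output of a binary symmetric channel with $E[(-1)^{\xi_1}\mid Y]=P(\xi_2=1\mid Y)$. The capacity of this channel is at most the square of that number. Each value of $Y$ has probability at least $\min(\beta,q)$, so
$$I_{1,\{1,2\}}\le\sum_{a=0,1}\frac{P(\xi_2=1,Y=a)^2}{P(Y=a)}\le\frac{\varepsilon^2}{\min(\beta,q)} .$$
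Also $I_{1,\{1,2\}}\le F_{\{1\}}=\varepsilon h(\beta)$. Use the first bound when $\min(\beta,q)\ge\sqrt\varepsilon$ and the second otherwise. This gives, for all $\mu$,
$$R_1(\mu)\le\max\{\varepsilon^{3/2},\,\varepsilon h(\sqrt\varepsilon)\}=o(\varepsilon).$$

**Example 2.3.** Let $s=4$, and let the output be a bit with
$$P(Z=1\mid x)=\tfrac12\big[1+(x_1-x_2)(x_3-x_4)\big].$$
Define $F_V$ and $I_{j,V}$ as informations conditional on the variables outside $V$. Each variable affects the output when the others are known, so $C>0$. Given any single variable, the factor not containing it has mean zero. Hence $I_{j,[4]}(\beta)=0$ for all $j$ and $\beta$, and $C_{\rm sep}\equiv0$.

**Algorithm.** The test $T_1^*$ proceeds as follows.

1. Start with an empty list.
2. For each $\lambda$ outside the list, compute the ESI of $x^N(\lambda)$ and $z^N$, given $\beta^N$ and the listed columns.
3. Add a maximizing $\lambda$ to the list.
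4. Repeat steps 2 and 3 until the list has $s$ elements, and output it.

Only the listed columns and the current best column need be stored. For fixed $s$, model, mixture and rate, this takes $O(\ln t)$ bits, so the test is separate.

**Proof of the Proposition**

*i.* Choose $c$ with $R<c<C_{\rm sep}(\mu)$. For each $V\ne\emptyset$, let $j(V)$ attain the maximum in (3), and consider ESI conditional on $\beta^N$ and on the SV's outside $V$.

By Hoeffding's inequality and continuity of information, the ESI of column $\lambda_{j(V)}$ exceeds $c$ except with exponentially small probability. By Lemma 1.6, the probability that some NSV has ESI at least $c$ for some $V$ is at most $2^st(N+1)^{c_0}\exp(-Nc)$. This is exponentially small, since $t\le\exp(NR)$. Outside these events, every pass adds an SV.

*ii.* Fix the random seed, and let $V$ attain the minimum in (3). Let $Y$ consist of $\beta^N$, $z^N$, and the indices and columns of the SV's outside $V$. There remain $n=t-s+|V|$ indices. Put $\xi_j=x^N(\lambda_j)$ for $j\in V$, and let $Q$ be the product of the Bernoulli$(\beta_i)$ laws.

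Introduce an auxiliary law $P_0$. Under it, $Y$ and $(\lambda_j,\xi_j)_{j\in V}$ keep their joint distribution, but the $n$ remaining columns shown to the test are drawn afresh and independently from $Q$. Under $P_0$ the test succeeds with probability at most $s/n$.

Cut $[t]$ into $G=\lceil\ln t\rceil$ consecutive segments of nearly equal length. Let $\Pi$ be the list of memory contents at the ends of all segments in all passes. Then $H(\Pi)\le Grw$, and the decision is a function of $(Y,\Pi)$.

Given $Y$, the indicator of $\Pi=\pi$ is a product of $G$ factors, each depending on the columns of one segment. So under $P_0$ the segments remain independent given $(Y,\Pi)$. Put
$$g_\lambda(x)=\frac{P_0(\text{column }\lambda\text{ shown to the test equals }x\mid Y,\Pi)}{Q(x)}.$$
With probability $1-o(1)$, the indices $\lambda_j$, $j\in V$, lie in different segments. In that case Bayes' formula gives
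$$P\big(\Pi=\pi\mid Y,(\lambda_j,\xi_j)_{j\in V}\big)=P_0(\Pi=\pi\mid Y)\prod_{j\in V}g_{\lambda_j}(\xi_j).$$
Nonnegative numbers satisfy $\prod g_j\ge1-\sum(1-g_j)_+$. Therefore
$$\mathrm{MEP}\ge1-o(1)-\sum_{j\in V}E_0\big(1-g_{\lambda_j}(\xi_j)\big)_+ . \tag{7}$$

By Lemma 1.1, $(1-g)_+^2\le2\psi(g-1)$. Given $Y$, the $n$ columns are independent under $P_0$, so their informations with $\Pi$ sum to at most $Grw$. Hence
$$E_0\sum_\lambda\sum_xQ(x)\big(1-g_\lambda(x)\big)_+^2\le2Grw. \tag{8}$$

Choose $c$ with $C_{\rm sep}(\mu)<c<R$. The variable $\ln[P(\xi_j\mid Y)/Q(\xi_j)]$ is a sum of $N$ IID terms with mean $\int I_{j,V}\,d\mu<c$. So it is at most $Nc$ with probability $1-o(1)$.

Under $P_0$ and given $Y$, the variables $\lambda_j,\xi_j,\Pi$ are independent, and $\lambda_j$ is uniform on $n$ indices. Apply the Cauchy–Schwarz inequality on the event just described, and then (8):
$$E_0\big(1-g_{\lambda_j}(\xi_j)\big)_+\le o(1)+\sqrt{2Grw\exp(Nc)/n}.$$
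The expression under the root is $t^{c/R-1+o(1)}$, which tends to $0$. Now (7) gives the claim. ∎

**Proof of Theorem 1**

*i.* Put $n=10^4s^5$ and $\delta=(1-2\alpha)/n$, and let $\beta_k=\alpha+k\delta$ for $0\le k<n$. Give $\beta_k$ the weight $\delta/\beta_k$, and give $\beta_0$ the additional weight $3$. The total weight $\Omega$ satisfies
$$\Omega\le3+\frac\delta\alpha+\ln\frac1\alpha\le\ln s+4.95 .$$
Define $\mu_s$ by dividing the weights by $\Omega$.

Fix a model and a set $V\ne\emptyset$, and let $F^*=\max_\beta F(\beta)$. Let $\beta\in[\alpha,1-\alpha]$ and $0\le\tau\le\delta$. Then
$$P_{\beta+\tau}(x)/P_\beta(x)=\prod_{j\in V}(1+u_j),$$
where $u_j=\tau/\beta$ if $x_j=1$ and $u_j=-\tau/q$ otherwise. We have $\sum|u_j|\le7s^2\delta\le1$, so
$$\prod(1+u_j)\le\exp\Big(\sum u_j\Big)\le1+\sum u_j+49s^4\delta^2 .$$
Also $P_\beta(x)\sum u_j=\tau\,\partial P_\beta(x)/\partial\beta$. Since $D_x\ge0$, relations (5), (6) and Lemma 1.2 give
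$$F(\beta+\tau)\le F(\beta)+\frac\delta\beta S(\beta)+49s^4\delta^2F^* .$$

By Lemma 1.3, $F(\alpha)\le3S(\alpha)$, and a maximizer of $F$ is reached from $\alpha$ in at most $n$ such steps, each starting at a grid point. Adding these inequalities and using $S\ge0$, we obtain
$$F^*\le\Omega\int S\,d\mu_s+49s^4\delta F^* .$$
Since $49s^4\delta(\ln s+5)\le0.025$, we have $\Omega\le(1-49s^4\delta)(\ln s+5)$. Therefore
$$F^*\le(\ln s+5)\int S\,d\mu_s .$$

By (2), $F^*\ge|V|C$. Consequently
$$\max_{j\in V}\int I_{j,V}\,d\mu_s\ge\frac1{|V|}\int S\,d\mu_s\ge\frac C{\ln s+5}. \tag{9}$$
This holds for every $V\neq\emptyset$, which proves part *i*.

*ii.* Put $M=150$, $B=\sum_jX_j$, $Z=B+e$ and $v=s\beta q$. Write $F=F_{[s]}$ and $S=S_{[s]}$.

On $[-\pi,\pi]$, the characteristic function of $B$ has modulus at most $\exp(-2v\vartheta^2/\pi^2)$ at the point $\vartheta$. Fourier inversion gives $\max_kP(B=k)\le\sqrt{\pi/(8v)}$, whence
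$$H(B)\ge\tfrac12\ln v . \tag{10}$$

The function $F_V$ depends only on $|V|$, and its increments $I_{j,V}$ do not increase with $|V|$. So $F_V/|V|$ is smallest at $V=[s]$. Since $F\ge H(B)-\ln M$, we get
$$sC\ge F(1/2)\ge\tfrac12\ln\frac s{4M^2}\ge\tfrac12(\ln s-12).$$
By symmetry, $sC_{\rm sep}(\mu)\le\int S\,d\mu$. It therefore suffices to prove
$$S(\beta)\le\tfrac12\qquad\text{for all }\beta. \tag{11}$$
The noise is symmetric, so we may assume $\beta\le1/2$.

An integer variable of variance $\sigma^2$ has entropy at most $\frac12\ln\big(2\pi\mathrm e(\sigma^2+1/12)\big)$ (Cover and Thomas (1991)). Applied to $Z$, this gives
$$F\le\tfrac12\ln\Big(2\pi\mathrm e\Big(\frac1{12}+\frac v{M^2}\Big)\Big). \tag{12}$$

*First case: $v\le M^2/14$.* Since $2\pi(1/12+1/14)<1$, we get $S\le F<1/2$.

*Second case: $v>M^2/14$.* Let $\hat B=E(B\mid Z)$. By symmetry, $P(X_j=1\mid Z)=\hat B/s$. The difference $d(x\Vert\beta)-d(x\Vert p)$ is affine in $x$, so
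$$S=sE\,d(\hat B/s\Vert\beta)=sE\,d(B/s\Vert\beta)-sE\,d(B/s\Vert\hat B/s). \tag{13}$$
We show that the first term exceeds $1/2$ by at most $2/v$, and that the second is at least $2/v$.

With $\Delta=B-s\beta$,
$$s\,d(B/s\Vert\beta)=s\beta\,\psi\Big(\frac\Delta{s\beta}\Big)+sq\,\psi\Big(-\frac\Delta{sq}\Big).$$
Apply the last bound of Lemma 1.1, with $E\Delta^2=v$, $E\Delta^3=v(q-\beta)\ge0$ and $E\Delta^4\le3v^2+v$. The quadratic terms contribute exactly $1/2$, and the cubic terms have a nonpositive sum. Thus
$$sE\,d(B/s\Vert\beta)\le\frac12+\frac{(3v^2+v)(\beta^3+q^3)}{3v^3}\le\frac12+\frac2v . \tag{14}$$

In the present case, (12) gives $F\le\frac12\ln(38v/M^2)$. By (10),
$$H(B\mid Z)=H(B)-F\ge\ln(M/\sqrt{38})>\ln24 .$$
Let $a=E|B-\hat B|$, and let $\zeta$ be an independent variable uniform on $[-1/2,1/2]$. Then $H(B\mid Z)$ equals the conditional differential entropy of $B-\hat B+\zeta$ given $Z$. This variable has first absolute moment at most $a+1/4$, and the Laplace law maximizes differential entropy under such a constraint. Hence
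$$H(B\mid Z)\le\ln\big(2\mathrm e(a+1/4)\big),$$
and it follows that $a>4$.

Since $\partial^2d(x\Vert p)/\partial x^2\ge1/x$, we have $d(x\Vert p)\ge(x-p)^2/(2(x+p))$, where $0/0=0$. By the Cauchy–Schwarz inequality and $s\beta\le2v$,
$$sE\,d(B/s\Vert\hat B/s)\ge E\frac{(B-\hat B)^2}{2(B+\hat B)}\ge\frac{a^2}{4s\beta}\ge\frac2v . \tag{15}$$
Relations (13)–(15) prove (11). ∎

**Proof of Theorem 2**

Apply Lemma 2.1 to a partition with one block of size $k$, and let $\eta\to0$. For every $\mu$ and every $1\le k\le s$ we get
$$\int(1-y)y^{k-1}\,d\mu\ge\frac1{k\,\Gamma_s(\mu)} . \tag{16}$$

*i.* The left sides of (16) sum over $k$ to $\int(1-y^s)\,d\mu\le1$. This gives the lower bound. The upper bound is Theorem 1.

*ii.* Fix $0<a<b<1$, and put $k_1=\lfloor s^a\rfloor$, $k_2=\lfloor s^b\rfloor$. Summing (16) over $k_1<k\le k_2$ gives
$$\int(y^{k_1}-y^{k_2})\,d\nu_s\ge b-a-o(1).$$
Define $\omega$ by $1-y=4\beta q=s^{-\omega}$. The integrand is at most
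$$\min\{1,\ \exp(-k_1s^{-\omega}),\ k_2s^{-\omega}\}.$$
For any $\varepsilon>0$, it tends to zero uniformly over $\omega\notin[a-\varepsilon,b+\varepsilon]$. So
$$\liminf_{s\to\infty}\nu_s(a-\varepsilon\le\omega\le b+\varepsilon)\ge b-a .$$
Hence every open subinterval of $(0,1)$ has lower limiting mass at least its length. Applying this to $(0,x)$ and $(x,1)$ shows that $\nu_s(\omega\le x)\to x$ for each $x\in(0,1)$. ∎

**Proof of Theorem 3**

*i.* Put $\rho=(7s)^{1/m}$ and $\beta_k=\alpha\rho^k$, so that $\beta_m=1$. Fix a model and $V\ne\emptyset$. By Lemma 1.3, a maximizer of $F$ lies in $[\beta_l,\beta_{l+1})$ for some $0\le l<m$. Lemmas 1.3 and 1.4 then give
$$\max F\le3S(\beta_0)+\rho\sum_{k=0}^{m-1}S(\beta_k).$$
The weights on the right sum to $3+m\rho$. Normalize them to obtain $\mu$, and conclude as in (9).

*ii.* Let $\ell=\lfloor\log_2s\rfloor$. Partition $[s]$ into blocks of sizes $1,2,4,\dots,2^{\ell-1}$ and further singletons. Take the model of Lemma 2.1 with $\eta=1/s$. It depends on neither $m$ nor $\mu$.

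Let $\mu$ have at most $m$ atoms, and put $\varepsilon=16s^{-1/m}\ln s$, so that $\varepsilon>1/s$. For an atom of $\mu$, write $u=1-y$ and $\varphi_k=ku(1-u)^{k-1}$. Then
$$\varphi_k\le ku,\qquad\varphi_k\le ku\exp(1-ku)\le2\exp(-ku/2).$$
If $ku\ge4\ln s$, the second bound gives $\varphi_k\le2/s^2<\varepsilon$. So $\varphi_k>\varepsilon$ requires $\varepsilon<ku<4\ln s$.

This confines $k$ to an interval, possibly empty, whose endpoints have ratio $s^{1/m}/4$. Such an interval contains at most $\max\{0,\ m^{-1}\log_2s-1\}$ powers of two. All the atoms together therefore exclude at most $\max\{0,\ \log_2s-m\}<\ell$ block sizes.

Some block size $k$ thus has $\varphi_k\le\varepsilon$ at every atom. By Lemma 2.1,
$$\frac{C_{\rm sep}(\mu)}C\le\frac1s+\varepsilon\le18\,s^{-1/m}\ln s.\qquad∎$$
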